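# Probabilistic Preference Logic Networks with Hubs: Fixed-Parameter Approximation up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic preference logic network (PPLN) uses weighted formulas to define a distribution over rankings. Lukasiewicz, Martinez, and Simari gave a randomized approximation scheme for query probabilities when the number of statements is fixed. We give a scheme that allows any number of statements and any treewidth, provided the network comes with the following layout. At most $k$ items are *hubs*, and the others form *blocks* of size at most $k$. Statements about the hubs and a single block are unrestricted. The remaining statements each meet at most $k$ blocks and together have *coupling* at most $4(1-\gamma)$; for atomic statements, the coupling is the largest total absolute weight joining one block to the others. Queries on at most $k$ items are then approximated with relative error $\epsilon$ in randomized time $(k/\gamma)^{O(k)}(N/\epsilon)^{O(1)}$, where $N$ is the input size. The scheme is deterministic if no statement joins two blocks. The constant 4 is optimal unless NP = RP. With the number of hubs as parameter, both exact inference with singleton blocks and approximate inference with unbounded star-shaped blocks are W[1]-hard.

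## 1 Introduction

Preference data are often organized around a few points of reference. Suppose that a viewer has compared thousands of films with a handful of classics, and also holds detailed opinions about the installments of each film series. In addition, her viewing history gives faint and possibly contradictory hints about every pair of films. How likely is she to prefer one given film to another?

Such questions are queries to the *probabilistic preference logic networks* (PPLNs) of Lukasiewicz, Martinez, and Simari [15]. Their main algorithmic result [15, Theorem 6] is a fully polynomial randomized approximation scheme (FPRAS) for networks $P$ with a fixed number $|P|$ of statements; it inspects $2^{|P|+1}$ classes of rankings. Later elimination algorithms allow many statements, but the exponent of their running time grows with a width of the network [14, 12]. Recent samplers require the preferences to agree with one underlying order [8, 9, 13]. Our viewer's network is large, dense, and inconsistent, so none of these results gives a polynomial bound for it.

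We call the classics *hubs* and the series *blocks*, and we measure the hints by their *coupling*. Given such a layout, let $k$ bound the number of hubs, the block size, and the number of blocks that a statement meets. Our results are as follows.

- For coupling at most $4(1-\gamma)$, we approximate the probability of any query on at most $k$ items in randomized time $(k/\gamma)^{O(k)}(N/\epsilon)^{O(1)}$, where $N$ is the input size (Theorem 4). The exponent of $N/\epsilon$ is an absolute constant. There is no bound on $|P|$, on the treewidth, or on the weights of statements about the hubs and one block.
- If no statement joins two blocks, the scheme is deterministic, and for fixed $k$ its dependence on $1/\epsilon$ is polylogarithmic (Theorem 5).
- For any coupling bound above 4, there is no FPRAS even for $k=3$, unless NP = RP (Theorem 1). With the number of hubs as parameter, approximation is W[1]-hard for star-shaped blocks of unbounded size (Theorem 2), and exact inference is W[1]-hard for singleton blocks (Theorem 3).

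Section 2 fixes notation. Section 3 defines layouts and proves the lower bounds. Section 4 develops the approximation scheme, and Section 5 treats the deterministic case. Sections 6 and 7 discuss related work and open questions.

## 2 Preliminaries on PPLNs and Interpolation

A *world* $\lambda$ is a linear order of a set of $n$ items. It satisfies the *atom* $a\succ b$ if $a$ comes before $b$. A *statement* is a Boolean combination of atoms. A PPLN $P$ is a finite set of statements $F$ with weights $w_F\in\mathbb Q\cup\{\infty\}$, written in binary. It is *atomic* if all its statements are atoms.

A statement of finite weight contributes the factor $e^{w_F}$ if it is satisfied, and 1 otherwise. A statement of weight $\infty$ is *hard*: it contributes 1 if it is satisfied, and 0 otherwise. Let $W(\lambda)$ be the product of these factors, and put
$$Z(P)=\sum_\lambda W(\lambda),\qquad \Pr(Q)=Z(P\cup\{(Q,\infty)\})/Z(P).$$
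We assume $Z(P)>0$ and write $N\ge n$ for the input length. Since probabilities can be extremely small, our algorithms return $\ln\Pr(Q)$ with additive error $\epsilon$.

We use two elementary facts. Changing a finite weight by $x$ changes every probability by a factor of at most $e^{|x|}$. Deleting a statement of finite weight gives
$$Z(P\setminus\{(F,w_F)\})=Z(P)\,\bigl(1-\Pr(F)+e^{-w_F}\Pr(F)\bigr).\tag{1}$$

**Note.** The algorithm of [15] passes each class of worlds to a counter of linear extensions. It thus presupposes that the classes are partial orders, as they are when $P$ and $Q$ are atomic. Some restriction is unavoidable, since by the encoding in [15, Theorem 1] it is NP-hard to decide whether an arbitrary query has positive probability.

We also need two facts on interpolation at the Chebyshev points $\cos(j\pi/D)$, $0\le j\le D$, where $D\ge2$ [21, Theorems 8.2 and 15.2].

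- **(C1)** Let $f$ be analytic and bounded by $M$ inside the ellipse $\{(z+z^{-1})/2:|z|=\rho\}$, where $\rho>1$. Then its interpolant has error at most $4M\rho^{-D}/(\rho-1)$ on $[-1,1]$.
- **(C2)** In the supremum norm, the interpolation operator has norm at most $1+\frac2\pi\ln(D+1)\le D$.

The ellipse in (C1) lies within distance $\rho-1$ of $[-1,1]$. Finally, the *oscillation* of a real function is its supremum minus its infimum.

## 3 PPLNs with Hubs

**Layouts.** We first describe the structure that our algorithm uses.

**Definition 1** A *layout* of $P$ is a set of $h$ items, called *hubs*, together with a partition of the other items into *blocks*. Let $X_F$ be the set of blocks containing an item mentioned in $F$. The statement $F$ is *local* if $|X_F|\le1$, and *crossing* otherwise. Crossing statements must have finite weight. Put $o_F=|w_F|$ if $F$ is an atom, and $o_F=2|w_F|$ otherwise. The *coupling* of the layout is
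$$\max_B\sum_{F\text{ crossing},\ B\in X_F}(|X_F|-1)\,o_F .$$
Its *width* is the maximum of $h$, the block sizes, and the numbers $|X_F|$.

**Example 2** Take three classics as hubs, and series of at most three films as blocks. Allow any formulas, with any weights, about the classics and one series. For every two films in different series, add an atom of weight at most $3/n$ in absolute value, in either direction. The width is 3 and the coupling is at most 3, although every two items may occur together in a statement. ■

**Gap Polynomials.** An order $\pi=(s_1\succ\dots\succ s_h)$ of the hubs creates gaps $0,\dots,h$, where gap $i$ follows exactly $i$ hubs. Let $a_i(\lambda)$ be the number of other items in gap $i$. Let $Z_\pi$ be the total weight of the worlds extending $\pi$, so that $Z(P)=\sum_\pi Z_\pi$. Define
$$G_\pi(y_0,\dots,y_h)=\sum_{\lambda\text{ extends }\pi}W(\lambda)\prod_{i=0}^h\frac{y_i^{a_i(\lambda)}}{a_i(\lambda)!}.$$
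The *block polynomial* $G_{\pi,B}$ is defined in the same way, using only the hubs, the items of $B$, and the local statements meeting $B$. Let $W_\pi$ be the factor contributed by the statements that mention only hubs.

Give each non-hub item a *location* $(i,t)\in\{0,\dots,h\}\times[0,1]$, and put $y_i$ times Lebesgue measure on $\{i\}\times[0,1]$. Locations determine a world: the item goes into gap $i$, each gap is sorted by $t$, and ties are broken by a fixed order of the items. Let $\nu_B$ be the product measure on the locations of the items of $B$, multiplied by the factors of the local statements meeting $B$. For crossing $F$, let $f_F$ be $w_F$ times the indicator of $F$.

**Lemma 1** *The measure $\nu_B$ has total mass $G_{\pi,B}(y)$, and*
$$G_\pi(y)=W_\pi\int\exp\Bigl(\sum_{F\text{ crossing}}f_F\Bigr)\prod_Bd\nu_B,\tag{2}$$
$$Z_\pi=\int_{(0,\infty)^{h+1}}G_\pi(y)\,e^{-\sum_i y_i}\,dy,\tag{3}$$
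$$Z_\pi=n!\int_{0<x_1<\dots<x_h<1}G_\pi(x_1,x_2-x_1,\dots,1-x_h)\,dx.\tag{4}$$

*Proof.* The locations that produce a given world have measure $\prod_i y_i^{a_i}/a_i!$, also for complex $y$. This proves the first two claims. This monomial has integral 1 in (3), by the Gamma integral. It has integral $1/n!$ in (4), by the Dirichlet integral, since $\sum_i a_i=n-h$. □

In particular, $G_\pi\ne0$ iff $W_\pi>0$ and every $G_{\pi,B}\neq0$. Without crossing statements, $G_\pi=W_\pi\prod_BG_{\pi,B}$. The factor of $B$ in (4) is then its expected local weight when each hub $s_i$ sits at $x_i$ and the items of $B$ are placed uniformly in $[0,1]$.

**Example 3** Take one classic $s$ and two films $u,v$, where $u\succ s$ and $v\succ s$ have factors 2 and 3. Then $G_\pi=(2y_0+y_1)(3y_0+y_1)$, and (3) gives $Z=6\cdot2!+5+2!=19$. ■

**Complexity Results.** The next three theorems limit what an algorithm for layouts can achieve.

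**Theorem 1** *Let $\kappa>4$. Unless NP = RP, there is no FPRAS for atomic queries on layouts with three hubs, blocks of size at most two, atomic crossing statements, and coupling at most $\kappa$.*

*Proof.* Sly and Sun [18] proved the following. If $d\ge3$ and $(d-1)\tanh J>1$, then, unless NP = RP, there is no FPRAS for
$$Z_{\rm Is}=\sum_{z\in\{\pm1\}^V}\exp\Bigl(-J\sum_{uv\in E}z_uz_v\Bigr)$$
on $d$-regular graphs $(V,E)$. Since $d\,\mathrm{artanh}(1/(d-1))\to1$, we can fix such a $d$ and a rational $J$ with $4dJ\le\kappa$.

Impose $s_1\succ s_2\succ s_3$. For each $v\in V$, create a block $\{a_v,b_v\}$. A hard local statement requires its items to lie either in gaps $(0,1)$, meaning $z_v=-1$, or in gaps $(2,3)$, meaning $z_v=1$. Orient the edges arbitrarily, and add $(b_v\succ a_u,4J)$ for each edge $uv$. The coupling is $4dJ$.

This atom holds iff $z_u=1$ and $z_v=-1$, so it contributes $J(1+z_u-z_v-z_uz_v)$ to $\ln W$. Cancel the linear terms by suitable weights on the local atoms $s_1\succ a_v$, whose indicators are $(1+z_v)/2$. Finally, confine $K$ new singleton blocks to each gap by hard statements.

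A vector $z$ with $p$ positive entries corresponds to
$$\bigl((K+p)!\,(K+|V|-p)!\bigr)^2=K!^4K^{2|V|}e^{O(|V|^2/K)}$$
worlds. For $K=\lceil|V|^2/\epsilon\rceil$, the number $Z(P)$ is therefore a known multiple of $Z_{\rm Is}$, up to a factor $e^{O(\epsilon)}$.

Delete the statements of finite weight one at a time. They are atoms with bounded weights, so an FPRAS for atomic queries approximates each ratio in (1). The final partition function is the displayed count summed over $p$ with multiplicities $\binom{|V|}{p}$. We obtain an FPRAS for $Z_{\rm Is}$. □

The other two reductions start from *Multicolored Clique*, which is W[1]-hard with parameter $h$ [7]: given a graph whose vertices are partitioned into nonempty classes $V_1,\dots,V_h$, where $h\ge2$, is there a clique with one vertex in each class?

**Theorem 2** *It is W[1]-hard, with the number of hubs as parameter, to distinguish $\Pr(Q)\ge0.99$ from $\Pr(Q)\le0.01$. This holds even if $P$ and $Q$ are atomic, there are no crossing statements, and the atoms inside each block form a star.*

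*Proof.* Add to each class a dummy vertex, adjacent exactly to the other dummies. Name the vertices by the first primes, class by class, with 2 naming the dummy of $V_1$. Let $M\ge11$ be the next prime. Put $V_{h+1}=\{M\}$ and make $M$ adjacent to every vertex. For $1\le i<j\le h+1$, let
$$R_{ij}=\{u/v: u\in V_i\text{ and }v\in V_j\text{ are adjacent}\}\subseteq[2/M,\,1-1/M].$$
These sets have at most $M^2/2$ elements in total. Different pairs of vertices have ratios at least $M^{-2}$ apart. Put $K_{ij}=M^{12}$ for $j\le h$, and $K_{i,h+1}=M^{15}$.

*Polynomials with prescribed peaks.* Fix $R=R_{ij}=\{\rho_1<\dots<\rho_s\}$ and $K=K_{ij}$. The integers $\sigma_l=\lfloor K\rho_l/(1-\rho_l)\rfloor$ increase strictly and satisfy $K/M\le\sigma_l\le K(M-1)$. Let $b_l(t)$ be $t^{\sigma_l}(1-t)^K$ divided by its maximum on $[0,1]$. The maximum is attained at $t_l=\sigma_l/(\sigma_l+K)$, which is within $1/K$ of $\rho_l$.

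We have $-\ln b_l(t)=(\sigma_l+K)\,\mathrm{KL}(t_l\|t)$, and the binary relative entropy satisfies
$$2(t-t_l)^2\le \mathrm{KL}(t_l\|t)\le\frac{(t-t_l)^2}{t(1-t)}.$$
Hence
$$b_l(t)\le e^{-2M^4}\ \text{ if }|t-\rho_l|\ge2M^{-4},\qquad b_l(t)\ge e^{-1}\ \text{ if }|t-\rho_l|\le1/K.\tag{5}$$
Write $b_{l+1}/b_l=\mu_lt^{a_l}$, where $a_l=\sigma_{l+1}-\sigma_l$ and $\mu_l\ge1$, and define
$$g_R(t)=b_1(t)\prod_{l<s}(1+\mu_lt^{a_l}).$$
As a function of $\sigma_l$, the value $\ln b_l(t)$ is an affine function minus a maximum of affine functions, so it is concave. Thus $b_1(t),\dots,b_s(t)$ is unimodal, and its maximum equals $b_1\prod_{l<s}\max(1,b_{l+1}/b_l)$. It follows that
$$\max_lb_l\le g_R\le2^s\max_lb_l.\tag{6}$$

*The network.* Impose $s_1\succ\dots\succ s_h$. Put $x_{h+1}=1$, and omit below all atoms that mention $s_{h+1}$. For each pair $i<j$, create:

- $\sigma_1$ singletons $v$ with the hard atom $v\succ s_i$;
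- $K$ singletons $v$ with the hard atoms $s_i\succ v$ and $v\succ s_j$;
- for each $l<s$, a star with center $v$ and $a_l-1$ leaves $u$, with hard atoms $u\succ v$ and $v\succ s_j$, and with the atom $v\succ s_i$ of weight $\ln(1+\mu_l)$.

In (4), such blocks contribute $x_i$, $x_j-x_i$, and $(x_j^{a_l}+\mu_lx_i^{a_l})/a_l$, respectively. The product for the pair is a constant times $x_j^{\sigma_s+K}g_R(x_i/x_j)$.

For each $j\le h$, the unwanted powers of $x_j$ have total exponent at most $M^{14}$. The pair $(j,h+1)$ has at least $M^{14}$ singletons of the first kind, so we cancel these powers by deleting some of them. Now $Z(P)$ is a constant times
$$I=\int_{0<x_1<\dots<x_h<1}\ \prod_{i<j}g_{R_{ij}}(x_i/x_j)\,dx.$$
Let $Q$ be the atom of finite weight in the first star of the pair $(1,h+1)$. Imposing $Q$ replaces $1+\mu_1t^{a_1}$ by $(1+\mu_1)t^{a_1}$. Hence $\Pr(Q)=(1+1/\mu_1)I'/I$, where $I'$ is defined like $I$ with $2/M$ removed from $R_{1,h+1}$.

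*The gap.* By (6), both integrals are at most $e^{M^2/2}$. If $|x_i-v_i/M|\le\eta\le1/M$ for all $i$, with $v_i\in V_i$, then $|x_i/x_j-v_i/v_j|\le2M\eta$ for $i<j$. Take $\eta=M^{-16}/2$. By (5) and (6), the box around any clique contributes at least $e^{-M^2/2}M^{-16h}\ge e^{-M^3}$. The dummies thus give $I\ge e^{-M^3}$. In a yes-instance, also $I'\ge e^{-M^3}$.

Suppose that, at some point $x$, every ratio is within $2M^{-4}$ of its set in $I'$. The pairs $(i,h+1)$ select vertices $v_i$ with $v_1\ne2$. Each $v_i/v_j$ is within $(4M+2)M^{-4}<M^{-2}$ of $R_{ij}$, so $v_i$ and $v_j$ are adjacent. This is a clique without dummies. In a no-instance there is no such point, so $I'\le e^{M^2/2-2M^4}$.

Replace each finite weight by an integer within distance 1. This changes $\Pr(Q)$ by a factor of at most $e^{M^2/2}$. Then $\Pr(Q)\ge e^{-2M^3}$ in a yes-instance, and $\Pr(Q)\le e^{-M^4}$ in a no-instance. Increasing the weight of $Q$ by $3M^3$ multiplies its odds by $e^{3M^3}$ and gives the claimed gap. The construction takes time polynomial in $M$, which is polynomial in the size of the graph. □

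**Theorem 3** *Suppose that the factors $e^{w_F}$ are given as positive rationals. Computing $\Pr(Q)$ exactly is W[1]-hard under parameterized Turing reductions, with the number of hubs as parameter. This holds even for atomic $P$ and $Q$, singleton blocks, and no crossing statements.*

*Proof.* Impose $s_1\succ\dots\succ s_h$ and use no other hard statements. With these statements alone, $Z=n!/h!$. By (1), an exact oracle therefore computes $Z(P)$.

By choosing factors for the atoms $v\succ s_i$, we can make the polynomial of a singleton $v$ proportional to any linear form with positive rational coefficients. By (4), we can thus integrate over the simplex any product of rational affine functions that are positive on its closure.

Positivity can be dropped: add a common large integer $t$ to all factors, and interpolate the resulting polynomial in $t$. Summing over the $h!$ orders of the variables, we can integrate any product of rational affine functions over $[0,1]^h$.

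Number the vertices of the graph $1,\dots,M$, and put
$$f(x)=\prod_{i<j}\ \prod_{\substack{u\in V_i,\ v\in V_j\\ \text{nonadjacent}}}\bigl(x_i-u+M(x_j-v)\bigr)^2,\qquad d=\deg f .$$
The sum of $f$ over $V_1\times\dots\times V_h$ is positive iff there is a multicolored clique. Since the Hilbert matrix is invertible, we can compute rational polynomials $r_i$ of degree at most $d$ with $\int_0^1r_i(x)x^a\,dx=\sum_{v\in V_i}v^a$ for $0\le a\le d$. The sum then equals $\int_{[0,1]^h}f\prod_ir_i(x_i)$.

By Lagrange interpolation, $r_i(x)=\sum_{l=0}^dc_{il}\prod_{l'\ne l}(x-l')$ with rational $c_{il}$. The desired integral is therefore the coefficient of $\tau^h$ in
$$\int_{[0,1]^h}f(x)\prod_{i=1}^h\Bigl(\prod_{l=0}^d(x_i-l+\tau c_{il})-\prod_{l=0}^d(x_i-l)\Bigr)dx.$$
This polynomial in $\tau$ has degree at most $h(d+1)$. Each of its values at an integer is a signed sum of $2^h$ integrals that we can compute, so interpolation completes the reduction. □

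## 4 Approximations via Interpolation and Exact Integration

A grid fine enough to evaluate (3) directly has $(n/\epsilon)^{O(h)}$ points, which puts $h$ in the exponent. We instead show that $G_\pi$ has no zeros near the positive axis. In logarithmic coordinates, the integrand is then close to $e^p$ for a polynomial $p$ of very low degree. Finally, we integrate the powers of $p$ without expanding them.

Throughout this section, the layout has width at most $k$, where $k\ge2$, and coupling at most $4(1-\gamma)$, where $0<\gamma\le1$.

**Definition 4** A *system* consists of finitely many coordinates $B$, each with a finite nonzero measure $\nu_B\ge0$, and finitely many bounded real measurable functions $f_F$. Each $f_F$ depends on a set $X_F$ of at most $k$ coordinates and comes with a number $o_F\ge0$ such that:

- **(S1)** for any two values $s,s'$ of a coordinate in $X_F$, the function $f_F(s',\cdot)-f_F(s,\cdot)$ has oscillation at most $o_F$;
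- **(S2)** $\sum_{F:\,B\in X_F}(|X_F|-1)\,o_F\le4(1-\gamma)$ for every $B$.

If $G_\pi\ne0$ and $y$ is positive, then (2) describes a system. Indeed, the difference in (S1) takes values in $\{0,\pm w_F\}$. For an atom, only one sign occurs, since the relevant item moves in one direction.

Deleting a function or fixing a coordinate gives another system. So does eliminating a coordinate by replacing each $f_F$ with $(1-t)f_F(s,\cdot)+tf_F(s',\cdot)$, where $t\in[0,1]$, because oscillation is convex.

The proof of the next lemma adapts the sector induction used by Barvinok and Barvinok [2] for the Ising model.

**Lemma 2** *Let $G_\pi\neq0$ and $\theta=\gamma^2/(2k^2)$. Then $G_\pi(y)\ne0$ whenever one coordinate $y_j\ne0$ has $|\arg y_j|\le\theta$ and the others are positive.*

*Proof.* We start with a geometric fact. Let $\mu$ be a complex measure whose density, with respect to a nonzero positive measure, takes nonzero values in a sector of angle $\alpha\le1$. If $g$ is real with oscillation at most $o$, then
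$$\Bigl|\operatorname{Im}\frac{\int g\,d\mu}{\int d\mu}\Bigr|\le\frac o2\tan\frac\alpha2.\tag{7}$$
To see this, shift $g$ so that $0\le g\le o$. The quotient is then $o\,u/(u+v)$, with $u,v$ in the closed sector. It is real if $uv=0$. Otherwise, if $\beta\le\alpha$ is the angle between $u$ and $v$, then
$$\Bigl|\operatorname{Im}\frac u{u+v}\Bigr|=\frac{|u||v|\sin\beta}{|u+v|^2}\le\frac{\sin\beta}{2+2\cos\beta}=\frac12\tan\frac\beta2 .$$

Put $\varphi=\sqrt\gamma/k$. Consider any system, and for each coordinate a real measurable function $\psi_B$ of that coordinate with oscillation at most $\gamma\varphi/2$. Let
$$Y=\int\exp\Bigl(\mathrm i\sum_B\psi_B+\sum_Ff_F\Bigr)\prod_Bd\nu_B.$$
For a set $X$ of coordinates, let $Y_X$ be the function obtained by integrating only over the coordinates outside $X$.

*Claim.* For every $B$, the values of $Y_{\{B\}}$ are nonzero, and any two of them form an angle of at most $\varphi$.

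The claim for all systems with at most $b$ coordinates has two consequences for these systems. First, $Y\ne0$; this is also true when there are no coordinates. Second, for $|X|\le k$, the values of $Y_X$ are nonzero and lie in a sector of angle $|X|\varphi\le1$. For the latter, change one coordinate of $X$ at a time, and apply the claim with the other coordinates of $X$ fixed.

We prove the claim by induction on the number of coordinates. Fix $B$ and two of its values $s,s'$. Eliminate $B$ by the convex combination with parameter $t$ described above, omit $\psi_B$, and call the resulting integral $Y(t)$. By induction, $Y(t)\ne0$ for $t\in[0,1]$, and
$$\frac{Y'(t)}{Y(t)}=\sum_{F:\,B\in X_F}\mathbb E_t\bigl[f_F(s',\cdot)-f_F(s,\cdot)\bigr],$$
where $\mathbb E_t$ denotes the normalized complex integral. The term of $F$ involves only the coordinates in $X_F\setminus\{B\}$. So (7) applies with $\alpha=(|X_F|-1)\varphi$.

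For $0\le x\le\sqrt\gamma/2$, we have $\tan x\le x/\cos x\le x/(1-\gamma/8)$. Hence
$$\Bigl|\operatorname{Im}\frac{Y'(t)}{Y(t)}\Bigr|\le\frac{\varphi}{4(1-\gamma/8)}\sum_{F:\,B\in X_F}(|X_F|-1)o_F\le\frac{1-\gamma}{1-\gamma/8}\,\varphi\le\Bigl(1-\frac\gamma2\Bigr)\varphi .$$
The values of $Y_{\{B\}}$ at $s$ and $s'$ are $e^{\mathrm i\psi_B(s)}Y(0)$ and $e^{\mathrm i\psi_B(s')}Y(1)$. Their angle is thus at most $\varphi$, which proves the claim.

Now take the system (2) for the vector $(|y_0|,\dots,|y_h|)$. Let $\psi_B$ be $\arg y_j$ times the number of items of $B$ in gap $j$. Its oscillation is at most $k\theta\le\gamma\varphi/2$, and so $G_\pi(y)=W_\pi Y\ne0$. □

At positive points, $G_\pi$ can be evaluated by standard methods: Dobrushin's contraction argument [4] and a telescoping product [11].

**Lemma 3** *Let $G_\pi\ne0$, and let $y$ be a positive rational vector of bit length $b$. With probability at least $3/4$, we can compute $\ln G_\pi(y)$ within $\eta\in(0,1)$ in time $k^{O(k)}\bigl((N+b)/(\gamma\eta)\bigr)^{O(1)}$.*

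*Proof.* A block has at most $(2k)^k$ arrangements among the hubs. Enumerating them gives the logarithm of the mass of $\nu_B$; we subtract the largest logarithmic weight before exponentiating. It also lets us sample from the normalized $\nu_B$: choose an arrangement, and use sorted uniform numbers within each gap.

To sample from the whole system, repeatedly resample a uniformly chosen block conditionally on the others. The crossing statements meeting a block have total absolute weight at most 4. Rejection sampling from $\nu_B$ therefore accepts with probability at least $e^{-4}$.

Tilting a distribution by $e^g$, where $g$ has oscillation $o$, moves it by at most $o/4$ in total variation. Indeed, under the tilt $e^{tg}$, the probability of an event $A$ has derivative $\mathrm{Cov}(1_A,g)$, which is at most $\frac12\cdot\frac o2$ in absolute value. By (S1) and (S2), changing one block thus changes the conditional distributions of all other blocks by at most $1-\gamma$ in total.

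Couple two runs by updating the same block with an optimal coupling. The expected number of differing blocks shrinks by a factor of at most $1-\gamma/n$ per step. After $T$ steps, the distance from stationarity is at most $ne^{-\gamma T/n}$. The uniform numbers are only compared with each other, so polynomially many bits suffice for them and for all probabilities, at an exponentially small cost in total variation.

Without crossing statements, (2) is a known product. Insert the crossing statements one at a time. Each insertion multiplies (2) by the expectation of $e^{f_F}\in[e^{-4},e^4]$ in a system from which we can sample. By Hoeffding's inequality, polynomially many samples estimate the logarithms of all these ratios within $\eta/(2N)$, with probability at least $3/4$. □

The next lemma keeps the dimension out of the exponent of the running time. Expanding $p^J$ would produce up to $(HJ)^{\Theta(m)}$ monomials.

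**Lemma 4** *Let $p\in\mathbb Q[x_1,\dots,x_m]$ have total degree less than $H$, where $H\ge2$, and coefficients of bit length at most $b$. The integrals $\int_{[0,1]^m}p^j$, $0\le j\le J$, can be computed exactly in time $H^{O(m)}(J+b)^{O(1)}$.*

*Proof.* Put $q=p+t\sum_lx_l^H$. The integral of $q^j$ is a polynomial in $t$ of degree at most $j$. It suffices to compute it for $t=1,\dots,J+1$ and to interpolate at $t=0$. Fix such a $t$.

Let $E=\sum_lx_l\partial_l$ and $r=Hq-Eq$, so that $\deg r<H$. For an index $i$, the vector field $\xi=(\partial_iq)E+r\,\partial_i$ satisfies $\xi q=H(\partial_iq)\,q$.

Consider a monomial $x^\alpha=x^\beta x_i^{H-1}$. The leading form of $\partial_iq$ is $tHx_i^{H-1}$, and $\operatorname{div}(x^\alpha E)=(m+|\alpha|)x^\alpha$. Therefore
$$\operatorname{div}(x^\beta q^j\xi)=\bigl(tH(m+|\alpha|+jH)\,x^\alpha+g\bigr)q^j,\tag{8}$$
with an explicit polynomial $g$ of degree less than $|\alpha|$. The coefficient of $x^\alpha$ is positive.

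On a facet $x_l\in\{0,1\}$, the $l$-th component of $x^\beta\xi$ has degree at most $|\alpha|$. By the divergence theorem, (8) thus expresses $\int x^\alpha q^j$ through integrals of $x^{\alpha'}q^j$ of two kinds: over the cube with $|\alpha'|<|\alpha|$, and over facets with $|\alpha'|\le|\alpha|$. The restriction of $q$ to any face of positive dimension has the same form as $q$ in the free variables. So the same reduction applies on every such face.

For $j=0,1,\dots,J$, we keep a table of the integrals of $x^\alpha q^j$ over all $3^m$ faces, for all monomials in the free variables with $|\alpha|\le(m+1)H$. At a vertex, the integral means evaluation. The table for $j=0$ is explicit.

For $j\geq1$ and $|\alpha|\le mH$, write $x^\alpha q^j=(x^\alpha q)q^{j-1}$ and use the previous table. If $|\alpha|>mH$, then some $\alpha_i\ge H-1$. We fill in these entries by (8), in increasing order of the dimension of the face and then of $|\alpha|$.

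A table has at most $3^m\binom{(m+1)H+m}{m}=H^{O(m)}$ entries, and each takes $H^{O(m)}$ arithmetic operations. Each entry is the integral of a polynomial of degree at most $d=(m+1+J)H$. Its denominator divides $A^J\operatorname{lcm}(1,\dots,d+1)^m$, where $A$ is a common denominator for $p$. Its absolute value is at most $\max_{[0,1]^m}|q|^j$. So all reduced fractions have $H^{O(m)}(J+b)^{O(1)}$ bits. □

We now show that a zero-free sector and a few values suffice to evaluate (3).

**Lemma 5** *Let $G$ be a polynomial in $m$ variables with nonnegative coefficients and degree at most $n$, where $n\ge1$. Suppose that it satisfies the conclusion of Lemma 2 for some $\theta\in(0,1]$. For $\epsilon\in(0,1/2)$, put*
$$L=\lceil\ln(16m(n+1)/\epsilon)\rceil,\qquad\Lambda=mL/\theta.$$
*Then $\ln\int_{(0,\infty)^m} G(y)e^{-\sum_i y_i}dy$ can be computed within $\epsilon$ from the values of $\ln G$ at $\Lambda^{O(m)}$ positive rational points, each given within $\epsilon/\Lambda^{O(m)}$. The computation is deterministic. It takes time $\Lambda^{O(m)}$ times a polynomial in $n$ and the bit length of a value.*

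*Proof. Truncation.* After normalization, the integrand is a mixture of products of densities $y^ae^{-y}/a!$ with $a\le n$. Such a density is at most 1, so it gives mass at most $e^{-L}$ to $(0,e^{-L})$.

Put $L'=\lceil\ln(2(n+1+L))\rceil\le L$. The expectation of $e^{y/2}$ is $2^{a+1}$, so by Markov's inequality the mass above $e^{L'}$ is also at most $e^{-L}$. Restricting to $y_i=e^{u_i}$ with $u\in U=[-L,L']^m$ therefore loses a fraction of at most $2me^{-L}\le\epsilon/16$.

Let $c_0$ be the given approximation to $\ln G(1,\dots,1)$. The restricted integral is $e^{c_0}\int_Ue^{\Phi(u)}du$, where
$$\Phi(u)=\ln G(e^{u_1},\dots,e^{u_m})-c_0+\sum_i(u_i-e^{u_i}).$$
Since $G$ has nonnegative coefficients, $|\ln G(e^u)-\ln G(1,\dots,1)|\le nL$ on $U$. Hence $|\Phi|=O(mnL)$ on $U$.

*Interpolation.* Fix real values in $[-L,L']$ for all variables but $u_j$, and put $z=e^{u_j}$. Every nonzero root $\zeta$ of the resulting polynomial in $z$ has $|\arg\zeta|>\theta$. On the strip $|\operatorname{Im}u_j|\le\theta/2$, every root therefore satisfies $|z-\zeta|\ge|z|\sin(\theta/2)\ge|z|\theta/3$. So $\Phi$ extends analytically to this strip, with
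$$|\partial_j\Phi|=\Bigl|\sum_\zeta\frac z{z-\zeta}+1-z\Bigr|\le\frac{3n}\theta+1+|z|.$$
It follows that $|\Phi|\le M$ for an explicit $M=O(mnL)$ whenever $u_j$ is within $\theta/2$ of $[-L,L']$. After rescaling this interval, (C1) applies with $\rho=1+\theta/(2L)$.

Let $I_j$ denote interpolation of degree $D$ in $u_j$. We have
$$\Phi-I_1\cdots I_m\Phi=\sum_jI_1\cdots I_{j-1}(\Phi-I_j\Phi).$$
By (C1) and (C2), the left side is bounded on $U$ by
$$mD^m\cdot\frac{8ML}{\theta}\cdot e^{-D\theta/(4L)}.$$
This is at most $\epsilon/16$ for $D=\lceil C\Lambda^2\rceil$, where $C$ is a sufficiently large absolute constant.

By (C2), errors of $\epsilon/(16D^m)$ at the $(D+1)^m$ nodes change the interpolant by at most $\epsilon/16$. The points $e^u$ may be rounded to rationals, since $0\le\partial_j\ln G(e^u)\le n$ for real $u$. Rescale $U$ to $[0,1]^m$, and compute the coefficients of the interpolant to $(mD)^{O(1)}$ bits. We obtain a rational polynomial $p$ of total degree at most $mD$ that is within $\epsilon/4$ of the rescaled $\Phi$.

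*Integration.* On the cube, $|p|\le M+1$. For $j\ge2e(M+1)$, we have $(M+1)^j/j!\le2^{-j}$. So for some $J=O(M+L)$, the sum $\sum_{j\le J}p^j/j!$ approximates $e^p$ with pointwise relative error at most $\epsilon/8$.

Lemma 4, with $H=mD+1$, gives the exact integral $S$ of this sum in time $\Lambda^{O(m)}n^{O(1)}$. We return $c_0+m\ln(L+L')+\ln S$, rounded within $\epsilon/8$. The four errors add up to less than $\epsilon$. □

Figure 1 summarizes the resulting algorithm.

```
Algorithm hubLogZ(P, layout, ε)
for each order π of the hubs with G_π ≠ 0 do begin
    estimate ln G_π on a Chebyshev grid;               // Lemma 3
    interpolate the logarithm of the integrand by p;   // Lemmas 2, 5
    integrate p^0, ..., p^J exactly;                   // Lemma 4
    z_π := the resulting estimate of ln Z_π;
end;
if there was no such order then return "Z = 0";
return ln Σ_π exp(z_π).
```

**Figure 1.** Approximating the partition function of a PPLN with hubs.

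Call a query *$k$-simple* if it mentions at most $k$ items, or if it is a conjunction of any number of local statements. Our main result is the following.

**Theorem 4** *Let $P$ be given with a layout of width at most $k$ and coupling at most $4(1-\gamma)$, where $k\ge2$ and $0<\gamma\le1$. Let $Q$ be $k$-simple, and let $\epsilon,\delta\in(0,1/2)$. There is a randomized algorithm that decides without error whether $\Pr(Q)=0$. If $\Pr(Q)>0$, it returns $\ln\Pr(Q)$ within $\epsilon$ with probability at least $1-\delta$. Its running time is*
$$(k/\gamma)^{O(k)}\,(N/\epsilon)^{O(1)}\log(1/\delta),$$
*where all hidden constants are absolute.*

*Proof.* If $Q$ mentions at most $k$ items, make them hubs. This does not increase the coupling, and $Q$ becomes local. Otherwise, split $Q$ into its local conjuncts. In both cases, $\Pr(Q)$ is a quotient of two partition functions whose layouts have width at most $2k$ and coupling at most $4(1-\gamma)$.

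For each of them, enumerate the at most $(2k)!$ orders $\pi$. Test whether $G_\pi=0$ by checking the hard statements on the hubs and on the arrangements of each block. This decides whether $\Pr(Q)=0$.

For each remaining $\pi$, apply Lemma 5 to (3) with accuracy $\epsilon/4$. Lemma 2 supplies its hypothesis, and Lemma 3 supplies the values. By taking medians, we ensure that all values are accurate simultaneously with probability at least $3/4$. Since the $Z_\pi$ are nonnegative, summing the estimates preserves their relative accuracy. The difference of the two logarithms, suitably rounded, is within $\epsilon$ of $\ln\Pr(Q)$.

Here $m\le2k+1$ and $\Lambda=O(k^3L/\gamma^2)$. The total time is therefore $(kL/\gamma)^{O(k)}(N/\epsilon)^{O(1)}$. For every positive integer $a$, we have $L^a\le a!\,e^L$, and $e^L=O(kn/\epsilon)$. Hence $L^{O(k)}\le k^{O(k)}n/\epsilon$, which gives the stated bound. The median of $O(\log(1/\delta))$ runs has the required confidence. □

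An atomic network with a fixed number of statements has a layout of fixed width and coupling zero: make every mentioned item a hub. So Theorem 4 contains the atomic setting of [15, Theorem 6]. For constant $\gamma$, it remains polynomial up to $k=O(\log N/\log\log N)$. It also settles the boundary case of Theorem 1.

**Corollary 1** *Fix $k\ge3$ and $\kappa\geq0$, and assume NP ≠ RP. Atomic queries on layouts of width at most $k$ and coupling at most $\kappa$ admit an FPRAS iff $\kappa\le4$.*

*Proof.* Theorem 1 covers $\kappa>4$. If $\kappa\le4$, the crossing statements have total absolute weight at most $2n$. Multiply their weights by $1-\gamma$, where $\gamma=\epsilon/(4n)$. This changes $\ln\Pr(Q)$ by at most $\epsilon/2$. Now apply Theorem 4 with accuracy $\epsilon/2$; for fixed $k$, its running time is polynomial. □

## 5 Deterministic Approximations for Uncoupled Blocks

The *interaction graph* of $P$ joins two items if they occur in a common statement.

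**Definition 5** A PPLN is *$k$-hub-decomposable* if deleting at most $k$ vertices from its interaction graph leaves components of size at most $k$.

Up to a factor of two, the least such $k$ is the *vertex integrity* of the graph [5]. The atomic $k$-decomposable networks of [15] are the case in which nothing is deleted. Example 2 is 3-hub-decomposable once the hints between series are removed, even if its interaction graph is connected.

**Theorem 5** *Let $P$ be $k$-hub-decomposable, where $k\ge2$, with arbitrary weights. Let $Q$ mention at most $k$ items, and let $\epsilon\in(0,1/2)$. A deterministic algorithm, which needs no layout as input, decides whether $\Pr(Q)=0$ and otherwise returns $\ln\Pr(Q)$ within $\epsilon$. Its running time is*
$$\bigl(k\log_2(n/\epsilon)\bigr)^{O(k)}N^{O(1)}\ \le\ k^{O(k)}N^{O(1)}/\epsilon .$$

*Proof.* We find the hubs by the standard branching algorithm (cf. [5]). As long as a connected set of $k+1$ vertices remains, one of them must be deleted. Trying all choices to depth $k$ takes time $(k+1)^kN^{O(1)}$. With the remaining components as blocks, no statement is crossing.

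Proceed as in Theorem 4, with $\gamma=1$. Randomness was used only to evaluate $\ln G_\pi$. Now $\ln G_\pi=\ln W_\pi+\sum_B\ln G_{\pi,B}$. At a point of bit length $b$, enumerating the arrangements of each block gives this value to $b$ binary places in time $k^{O(k)}(N+b)^{O(1)}$. The first bound follows from Lemma 5, and the second from $L^a\le a!\,e^L$. □

Unless FPT = W[1], Theorem 3 rules out an exact algorithm with running time $f(k)N^{O(1)}$ for these networks. Under the same assumption, Theorem 2 rules out extending Theorem 5 from vertex integrity to treedepth, since its networks have treedepth at most $h+2$.

## 6 Related Work

The closest line of work starts with [15]. Lukasiewicz, Martinez, Poole, and Simari [14] developed exact variable elimination for atomic networks, with an exponent that grows with a cut size. For linear extensions, that is, for hard atoms only, Kangas, Koivisto, and Salonen [12] achieve time $\tilde O(t!\,n^{t+3})$ at treewidth $t$. Eiben et al. [6] show that this exact problem is fixed-parameter intractable. Tandon's recent preprint [20] gives exact subexponential algorithms for linear extensions and for weighted circuits of linear size over comparisons; these bounds are superpolynomial. To our knowledge, no published algorithm has an exponent independent of $k$ for the networks of Theorem 4, or for those of Theorem 5.

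Markov chains give polynomial-time samplers for linear extensions [3], also under order-compatible external fields [13]. They also handle pairwise biases towards a single order that are either monotone [9] or bounded away from neutrality [8]. These classes are incomparable with ours. They allow strong preferences among arbitrarily many items, whereas layouts allow cyclic preferences and general formulas.

Several of our ingredients have earlier sources. Conditioning on hubs is in the spirit of cutset conditioning [17], and the passage from orders to volumes goes back to order polytopes [19]. Lemma 2 follows the method of [2], and Lemma 3 is a standard application of [4, 11]. For fixed $k$, Lemma 3 and a fine grid would already give polynomial time. The purpose of Lemmas 2, 4, and 5 is to make the exponent independent of $k$ throughout the range of couplings below 4. Theorem 1 transfers the hardness result of Sly and Sun [18] to rankings.

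Polynomial-time integration in a fixed number of variables is studied in [1]. Recurrences for integrals of powers belong to the theory of holonomic functions; see [16]. The use of a diagonal form in Lemma 4 is inspired by Harvey's deformation recurrence [10], which removes the dimension from an exponent in the computation of zeta functions.

## 7 Summary and Outlook

Approximate query answering in PPLNs does not require a bound on the number of statements or on the treewidth. Given a layout whose coupling is bounded away from 4 from below, it is fixed-parameter tractable in the width for simple queries, whatever the local weights are. For coupling bounds above 4, there is no FPRAS even at width 3, unless NP = RP.

Three questions remain open. At coupling exactly 4, our algorithm is polynomial for each fixed width, but its exponent depends on the width. With crossing statements, we assume that the layout is given, and we do not know how to find a good one. Finally, a deterministic version of Lemma 3 would derandomize Theorem 4 entirely.
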